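\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\mex}{mex}

\title[Nimbers are not enough]{Nimbers are not enough: lower bounds for splitting solvers of Cram and Sprouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lemoine and Viennot solve Cram and Sprouts by splitting positions into sums and storing the nimbers of the components. We prove unconditional lower bounds for this method. In both games, we construct positions of size $N$ on which a solver that reasons only with the mex rule and the Nim-sum must develop $2^{\Omega(N)}$ positions. This holds even if it recognises every sum and every transposition of game trees and searches in the best possible order, and it is optimal up to the constant in the exponent. Yet these positions are easy to play: all their followers have a nimber at most 3, given by two parities. We also treat the starting positions of Cram, in the narrower setting where positions are split into connected components and identified up to graph isomorphism: for $n\geq m\geq 17$, every solution tree of the empty $m\times n$ board stores at least $\frac18(n/653)^{\lfloor (m-5)/12\rfloor}$ nimbers.
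\end{abstract}

\maketitle

\section{Introduction}

All the games in this article are finite and impartial, and are played under the normal convention: a player with no legal move loses. We are interested in the amount of work needed to solve them when their positions can fall apart into independent components.

Lemoine and Viennot \cite{lv} showed that a solution tree for a sum of two positions always contains the computation of the nimber of one of them. They built their algorithms on this observation, with spectacular savings: 140 stored nimbers suffice for Sprouts with 11 spots, where an earlier computation had stored more than 100,000 positions. The method has since been refined by new pruning rules \cite{br} and by massively parallel proof-number search \cite{cbs}.

Our purpose is to find the limit of such refinements. A solver can be improved by ordering the moves better, by pruning more, by noticing that two positions have the same game tree, or by noticing a sum that is not visible on the board. We grant it all these abilities in their perfect form, and show that some positions of Cram and of Sprouts still require exponential work from any solver whose deductions rest on the mex rule and the Nim-sum. These are specially constructed positions. For the empty boards of Cram we prove a weaker, but still superpolynomial, bound for the algorithms of \cite{lv} with the usual splitting into connected components.

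The closest earlier lower bounds that we know are those of Bodlaender, Kratsch and Timmer \cite{bkt} for Node Kayles, and of Hanaka, Kiya, Ono and Yoshiwatari \cite{hkoy} for Arc Kayles, which is Cram played on an arbitrary graph. They count the positions met by algorithms that follow every move, so they do not bound the size of a solution tree, which follows only one move from each winning node. Bonnet \cite{bo} has proved that Arc Kayles is PSPACE-complete on general graphs. Our bounds need no complexity assumption, and the exponential one holds on positions whose nimbers are given by a simple formula.

Section 2 defines the solvers under consideration. Section 3 describes a class of positions in each game and determines their nimbers. Section 4 contains the main result, the exponential lower bound, and section 5 deals with the starting positions of Cram.

\section{Background}

\subsection{Sprouts and Cram}

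A position of Cram is a finite set of free cells of the square grid, and a move covers two adjacent free cells with a domino. We regard the position as a graph, in which a move deletes both ends of an edge.

In Sprouts, a move joins two spots, or one spot to itself, by a curve that crosses nothing, and places a new spot on this curve. No spot may have degree more than 3. A spot of degree $d$ has $3-d$ \emph{lives}, and it is \emph{live} if $d<3$. A \emph{region} is a face of the drawing.

The \emph{options} of a position are reached in one move, and its \emph{followers} in any number of moves, possibly none. We write $g(G)$ for the nimber of $G$. It is the mex (least missing non-negative integer) of the nimbers of the options, it is $0$ exactly when $G$ is losing, and $g(A+B)=g(A)\oplus g(B)$, where $\oplus$ is the Nim-sum \cite{ww}.

\subsection{Form of a position}

The \emph{form} of a position is defined recursively as the set of the forms of its options. In other words, it is the game tree without labels and without duplicate branches. Until section 5, we identify a position with its form. Forms are added in the usual way: the options of $A+B$ are the forms $A'+B$ and $A+B'$, where $A'$ and $B'$ are options of $A$ and $B$. The form with no option is $0$, and the form $\{0\}$ is called a \emph{star}.

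A non-zero form is \emph{prime} if it is not the sum of two non-zero forms.

\begin{theo}[Milner--Moller \cite{mm}]
Every form is a sum of primes, in a unique way up to order.
\end{theo}

Milner and Moller state this for finite processes under parallel composition, up to strong bisimilarity. Forms are the case of a single action.

Prime factors can be finer than visible components. For example, the $1\times5$ board of Cram is connected, but every play on it lasts two moves, so it is the sum of two stars.

A follower of $A+B$ is the sum of a follower of $A$ and a follower of $B$. We say accordingly that each of its prime factors \emph{descends} from $A$ or from $B$.

\subsection{Solving set}
\label{solving}

A solver \emph{develops} a position when it lists its options. This allows it to apply the mex rule to that position. The next definition expresses that enough has been developed to conclude.

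\begin{defi}
Let $E$ be a set of primes. An \emph{$E$-valuation} is a map $\gamma$ from forms to non-negative integers such that $\gamma(A+B)=\gamma(A)\oplus\gamma(B)$ for all $A$ and $B$, and
\[\gamma(\pi)=\mex\{\gamma(\pi') : \pi' \text{ is an option of } \pi\}\quad\text{for all }\pi\in E.\]
The set $E$ \emph{solves} $G$ if every $E$-valuation satisfies $\gamma(G)=0\Leftrightarrow g(G)=0$.
\end{defi}

By unique factorisation and induction on the length of the longest play, the values of $\gamma$ on the primes outside $E$ can be chosen freely, and they determine $\gamma$. The usual proof of the Nim-sum rule shows that if $\gamma$ obeys the mex rule at $A$ and at $B$, then it obeys it at $A+B$.

Suppose that a solver deduces the outcome of $G$ from the mex rule at the positions it has developed, from the Nim-sum rule, and from any true identities between forms. Let $E$ be the set of prime factors of the developed positions. All these premises hold for every $E$-valuation, so $E$ solves $G$.

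This covers the algorithms of \cite{lv}, where the statement that a couple $(P,a)$ is losing is read as $\gamma(P)=a$. It covers every search order, and every pruning rule that follows from the mex rule, such as bounding a nimber by the number of options. It does not cover game-specific theorems that supply a nimber directly, or that replace a position by another of a different form with the same nimber.

\subsection{Spread and charge}

We need two invariants of forms. The \emph{spread} $\sigma(G)$ is the length of the longest complete play from $G$ minus the length of the shortest. (Davies \cite{da} uses these two lengths to study factorisations in another monoid of games.) The spread is additive over sums, and a move never increases it. By induction, $\sigma(G)=0$ if and only if $G$ is a sum of stars.

A \emph{2-move} is a move from $G$ to $G'$ with $g(G)\oplus g(G')=2$. The \emph{charge} $t(G)$ is the largest number of 2-moves that can be played in succession from $G$. It is also additive, and it is $0$ for a star.

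We write $G\approx H$ when $G$ and $H$ have the same factorisation apart from stars. They then have the same spread and charge, and their moves correspond, except for those that remove a star. A form is \emph{almost prime} if its factorisation has exactly one term other than stars. This term is its \emph{core}.

If $G$ has positive spread and is not almost prime, then $G=A+B$ with $\sigma(A)>0$ and $\sigma(B)>0$. We call this a \emph{proper splitting}. Since a move leaves one summand untouched, we have:

\begin{prop}
\label{split}
If $G=A+B$ is a proper splitting, every option of $G$ has $A$ or $B$ as a summand. In particular, every option has positive spread, and every almost prime option is $\approx A$ or $\approx B$.
\end{prop}

\section{Networks}

\subsection{Diagrams}

A \emph{diagram} is a finite forest, whose edges we call \emph{bars}, together with some \emph{flags}, each attached to one vertex. Bars and flags are the \emph{items} of the diagram.

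In each game we define a class of positions called \emph{networks}, closed under moves. A network has a diagram and an integer \emph{weight} $w$. Every move lowers the weight by 1 or by 2, and is called \emph{short} or \emph{long} accordingly.

\subsection{Game of Cram}

A Cram network is a forest whose vertices are labelled as \emph{pins}, \emph{centres}, \emph{links} and \emph{leaves}, with the following edges and no others:
\begin{itemize}
\item each leaf is adjacent to one pin, and each pin has at least one leaf;
\item each link is adjacent to one centre and to at most one pin, and each centre has one or two links.
\end{itemize}
After a move, we discard isolated vertices, and relabel as a leaf any remaining link that has lost its centre. The result is again a network. The weight is the number of pins plus the number of centres.

A centre is \emph{idle} if one of its links has no pin. The diagram has the pins as vertices. A centre that is not idle is a bar if it has two links, and a flag if it has one. There are four kinds of moves:
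\begin{enumerate}
\item A centre is taken with a link. This centre disappears, and no other item changes.
\item A pin is taken with a leaf, or with a link of an idle centre. All the items at this pin become idle.
\item A pin is taken with a link of a bar. This bar becomes a flag at its other end, and the other items at the pin become idle.
\item A pin is taken with the link of a flag. This flag disappears, and the other items at the pin become idle.
\end{enumerate}
The first three kinds are short, and the last is long. An idle centre remains available until it is taken, and its links offer a pin nothing that a leaf does not. It therefore acts as a separate star, and so does a pin with no item.

\subsection{Game of Sprouts}

We first show that regions can be arranged along any tree.

\begin{prop}
\label{draw}
Let $T$ be a tree with $p$ edges. From $p$ starting spots, one can reach in $2p$ moves a position with exactly $p$ live spots, each with one life and each on its own connected component of the drawing, such that the regions bordered by a live spot are the vertices of $T$, and each edge of $T$ is a live spot bordering the two corresponding regions.
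\end{prop}

\begin{proof}
Root the tree and treat its edges from the bottom up. For an edge $e$, draw a small empty loop at an unused spot $a$, which creates a spot $b$. Then join $a$ to $b$ outside the loop, so that the new bounded region encloses exactly the drawings made for the edges below $e$. Now $a$ and $b$ are dead, and the last spot has one life and lies between the new region and the exterior.
\end{proof}

Given a diagram with at most three items at each vertex, we apply this to the following tree. Each vertex of the diagram, now called a \emph{hub}, receives one pendant edge. Each bar becomes a path of five edges, and each flag a pendant path of three edges. The Sprouts networks are the followers of the positions obtained in this way.

A live spot of a hub is a \emph{port} if it lies on one of these paths, and \emph{private} otherwise. Since no spot has two lives, every move kills two distinct spots. Outside the hubs, a region has at most two live spots, so the spot created by a move there can never be used.

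In a hub, a move kills any two live spots and creates a private one, and the remaining live spots of the hub still share a region. Indeed, a hub with four live spots has not been played in, so these spots lie on different boundary components and the move does not divide the region. With three live spots, the one that is left shares a region with the new spot, which borders both sides of the new curve. Thus a hub always has a private spot, and each additional private spot just provides one spare move, that is, a star.

Call \emph{string} a maximal run of consecutive live spots on the path of a bar or of a flag. The game now has the following moves:
\begin{itemize}
\item remove two consecutive spots of a string, or one port, or one star;
\item remove two ports of the same hub and add a star.
\end{itemize}
In the second case, the two ports belong to different strings.

The \emph{length} $s$ of a string is its number of spots, with ports counted twice. Under moves of the first kind, it behaves like the $1\times s$ board of Cram. A string of length 7 is a bar, and a string of length 4, which always has exactly one port, is a flag at the hub of this port. The other strings are \emph{idle}. Omitting lengths 0 and 1, the possible changes are
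\[7\to5,\ 4 \text{ or } 3+2;\qquad 5\to3\text{ or }2;\qquad 4\to2\text{ or nothing};\qquad 3,\,2\to\text{nothing}.\]
Removing a port lowers the length by 2. The weight is the sum of $\lfloor s/2\rfloor$ over the strings, plus the number of stars. The move that reduces a flag to nothing is long, and all the other moves are short.

An idle string only produces idle strings. Removing one of its ports together with another port has the same effect, on the diagram and on the weight, as removing the other port alone. So an idle string of length $s$ acts as $\lfloor s/2\rfloor$ separate stars.

\subsection{Nimber of a network}

The last two paragraphs establish the following facts.

\begin{prop}
\label{moves}
In both games:
\begin{itemize}
\item[(a)] Up to $\approx$, a network depends only on its diagram, isolated vertices can be ignored, and a diagram is the sum of its connected components.
\item[(b)] The items altered by a move are all incident with one vertex. They are deleted, except that at most one bar may become a flag at one of its ends.
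\item[(c)] Any item can be deleted by a short move that alters no other item. Any bar $uv$ can be turned into a flag at $v$ by a short move, which in Cram deletes the other items at $u$, and in Sprouts alters no other item.
\item[(d)] Each flag gives one long move, and there is no other long move. It deletes the flag and, in Cram, the other items at the same vertex.
\end{itemize}
\end{prop}

Let $\tau$ be the number of vertices carrying a flag in Cram, and the number of flags in Sprouts. In both games, a long move lowers $\tau$ by exactly 1.

\begin{prop}
\label{formula}
The nimber of a network is $(w \bmod 2)+2(\tau \bmod 2)$. Its 2-moves are its long moves, and its charge is $\tau$. Its spread is the largest number of items with no shared vertex in Cram, and the number of items in Sprouts.
\end{prop}

\begin{proof}
Let $f$ be the proposed value. A short move changes the parity of $w$ and a long move changes the parity of $\tau$, so no option has the same value $f$. It remains to reach all the smaller values.
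\begin{itemize}
\item If $\tau$ is odd, there is a flag, and its long move leads to $f\oplus2$. There is also a short move that lowers $\tau$ by 1: take the pin of the flag with a leaf in Cram, or delete the flag in Sprouts. It leads to $f\oplus3$. These two values are 0 and 1.
\item If $w$ is odd, there is a short move that preserves $\tau$ and so leads to $f\oplus1$. This is clear if there is a bar, a star, an idle centre or an idle string of positive weight. Otherwise, in Sprouts, all the weight would come from flags and be even. In Cram, only pins and flags remain, and some pin has a number of flags other than one. We take this pin if it has none, and delete one of its flags if it has several.
\end{itemize}
Hence $f=g$ by induction. The statements on 2-moves and on the charge follow.

A network of positive weight always has a short move, so the spread is the largest number of long moves in a play. Each item accounts for at most one long move. In Sprouts they all can, since each bar can be turned into a flag. In Cram, an item accounts for a long move only if each of its links is taken with its pin, and a pin is taken only once. So these items share no vertex. Conversely, items that share no vertex can all be used in this way.
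\end{proof}

For example, the $1\times7$ board of Cram is a single bar, with $w=3$ and $\tau=0$, and its nimber is 1. The $1\times4$ board is a single flag, with $w=2$ and $\tau=1$, and its nimber is 2. A formula of the same shape, for bicliques with pendant vertices, appears in \cite[Lemma 6]{bo}.

\section{Nimbers are not enough}

We now treat the two games together. Put $c=2$ for Cram and $c=1$ for Sprouts, and let $\rho(m)=\lceil m/c\rceil$.

\subsection{Combs}

Let $k$ be an odd positive integer, $n=20(k+1)$ and $I=\{10,20,\dots,10k\}$. The diagram of the \emph{comb} consists of a path $v_0v_1\dots v_n$, the \emph{spine}, and of a \emph{tooth} at $v_l$ for each $l\in I$. In Sprouts, the tooth is a flag at $v_l$. In Cram, it is a bar $v_lu_l$ with a flag at $u_l$. Note that $10\leq l\leq n/2-10$ for all $l\in I$.

In Sprouts, proposition \ref{draw} produces the comb from $123k+121$ starting spots. Its weight is $3n+2k$.

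In Cram, the comb is the polyomino of figure \ref{comb}. Its cells are $(i,0)$ for $0\leq i\leq4n$, $(4j,1)$ for $0\leq j\leq n$, and, for each $l\in I$,
\[(4l,-1),\qquad (4l+i,-2)\ \text{ for } 0\leq i\leq4,\qquad (4l+2,-3).\]
It has $107k+102$ cells in five rows\footnote{It arises in play on the board with columns $0$ to $4n$ and rows $-5$ to $3$. Cover $(4l+1,-1),\dots,(4l+4,-1)$ with two dominoes for each $l$, place a vertical domino just above and just below the comb in each column, and fill the rest of the outside until only isolated cells remain.}, and its weight is $2n+3k+1$.

\begin{figure}[ht]
\begin{verbatim}
                 o       o       o       o
             ... P o C o P o C o P o C o P ...
                         o
                         C o P o C
                             o
\end{verbatim}
\caption{Part of the comb in Cram, with one tooth. Pins are marked P, centres C, and links and leaves o.}
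\label{comb}
\end{figure}

For $x\subseteq I$, let $Q_x$ be obtained from the comb by playing the long move in each tooth whose index is not in $x$. Thus $Q_I$ is the comb, and the diagram of $Q_x$ is the spine with the teeth indexed by $x$. All these networks have even weight, so proposition \ref{formula} gives:
\begin{itemize}
\item $g(Q_x)$ is 0 when $|x|$ is even and 2 when $|x|$ is odd, and $t(Q_x)=|x|$;
\item the 2-moves from $Q_x$ lead exactly to the positions $Q_{x\setminus\{l\}}$ with $l\in x$.
\end{itemize}
A winning move from $Q_x$ must therefore remove a tooth, and can never cut the spine. To turn this into a lower bound, we have to exclude hidden sums and hidden transpositions among the $Q_x$.

\subsection{Paths do not split}

Let $S_m$ be a network whose diagram is a path of $m$ bars, and $H_m$ a network whose diagram is a path of $m-1$ bars with a flag at one end. Both have spread $\rho(m)$. Their charges are 0 and 1 respectively.

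\begin{prop}
\label{paths}
For every $m\geq1$, the forms $H_m$ and $S_m$ are almost prime.
\end{prop}

\begin{proof}
We use induction on $m$, and name options up to $\approx$. The form $S_m$ has the option $H_m$, of the same spread. In a proper splitting both summands have smaller spread, so by proposition \ref{split}, $S_m$ is almost prime as soon as $H_m$ is. Suppose then that $H_m=A+B$ is a proper splitting.
\begin{itemize}
\item Case $m\leq c$. This is impossible, because $\sigma(H_m)=1$.
\item Case $m=2$ in Sprouts. Removing both ports of the hub that carries the flag gives an option of spread 0, contrary to proposition \ref{split}.
\item Case $m=3$ in Cram. Deleting the flag, deleting the last bar, and taking the middle pin with a leaf give the almost prime options $S_2$, $H_2$ and $H_1$. The first differs from the others by its charge. Moreover $H_2\not\approx H_1$, since $H_2$ has a follower of charge 0 and spread 1, namely $S_1$, and $H_1$ has none. We have found three different cores, where proposition \ref{split} allows only two.
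\item Case $m\geq c+2$. The options $S_{m-1}$ and $H_{m-1}$ are almost prime and have different charges, so one is $\approx A$ and the other is $\approx B$. Then $\rho(m)=2\rho(m-1)$. This is false, because $\rho(m-1)\geq2$ and $\rho(m)\leq\rho(m-1)+1$. \qedhere
\end{itemize}
\end{proof}

\subsection{Combs do not split}

\begin{prop}
\label{almost}
Every $Q_x$ is almost prime.
\end{prop}

\begin{proof}
We use induction on $|x|$. First, $Q_\varnothing\approx S_n$.

From $Q_{\{l\}}$, the long move and the deletions of the two spine bars at $v_l$ lead, up to $\approx$, to
\[S_n,\qquad H_{l+c}+S_{n-l-1},\qquad S_{l-1}+H_{n-l+c}.\]
Any two of the five cores that appear here differ in charge or in spread. In a proper splitting, two of the three options would share a summand of positive spread. So there is no proper splitting.

Now let $|x|\geq2$, and suppose that $Q_x=A+B$ is a proper splitting. A 2-move from $A$ to $A'$ leads to $A'+B$, which is almost prime by induction. Hence $A'$ is a sum of stars, and $t(A)\leq1$. The same holds for $B$. As $t(A)+t(B)=|x|$, both charges are 1 and $|x|=2$. Playing a 2-move in each summand then gives a sum of stars, whereas it must give $Q_\varnothing$.
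\end{proof}

We write $q_x$ for the core of $Q_x$.

\begin{prop}
\label{distinct}
The $2^k$ cores $q_x$ are all different.
\end{prop}

\begin{proof}
The positions of charge 1 reached from $Q_x$ by 2-moves are the $Q_{\{l\}}$ with $l\in x$. It is therefore enough to show that $Q_{\{l\}}\not\approx Q_{\{l'\}}$ for $l<l'$ in $I$.

Suppose the contrary. Then $Q_{\{l'\}}$ has an option $W\approx H+S$, where $H=H_{l+c}$ and $S=S_{n-l-1}$. Since $l\geq10$ and $l+10\leq l'\leq n/2$, we have
\begin{equation}
\label{ineq}
\sigma(H)<\rho(l'-1)\qquad\text{and}\qquad\max(\sigma(H),\sigma(S))<\rho(n-2).
\end{equation}
The move to $W$ alters at least one item, since $W$ is not almost prime. The altered items are all incident with some vertex $v$.
\begin{itemize}
\item Case 1: $v$ is $v_{l'}$ or, in Cram, $u_{l'}$. By deleting further items we obtain a follower of $W$ that is $\approx S_{l'-1}+S_{n-l'-1}$. Its two cores have spread greater than $\sigma(H)$, so both descend from $S$. Hence
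\[\sigma(S)\geq\rho(l'-1)+\rho(n-l'-1)\geq\rho(n-2),\]
contrary to (\ref{ineq}).
\item Case 2: $v$ is another vertex of the spine. The tooth is unchanged, and the spine has lost one or both of its bars at $v$. Write $W\approx X+Y$, where $Y$ is the component of the diagram that contains the tooth. The two sides of the spine give a follower $\approx S_a$ of $Y$ and a follower $\approx S_b$ of $X$, with $a\geq l'$, $b\geq0$ and $a+b\geq n-2$.

Since $t(Y)>0$, the core of $H$ is a factor of $Y$. Since $\sigma(Y)\geq\rho(l')>\sigma(H)$, so is the core of $S$. Thus $X$ is a sum of stars, $b=0$ and $a\geq n-2$. But the core of $S_a$ descends from $H$ or from $S$, contrary to (\ref{ineq}). \qedhere
\end{itemize}
\end{proof}

\subsection{The lower bound}

We can now prove the main result. Call a prime \emph{large} if its spread is at least $n/c$.

\begin{theo}[Exponential size of solving sets]
\label{main}
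Let $k$ be odd, and let $Q_I$ be the comb of Cram, with $107k+102$ cells, or the comb of Sprouts, drawn from $123k+121$ spots. Every set of primes that solves $Q_I$ contains at least $(5/4)^k$ large primes.
\end{theo}

\begin{proof}
The cores $q_x$ are large, since $Q_x$ has the follower $Q_\varnothing$. Also $\sigma(Q_I)\leq n/c+2k<2n/c$, so the factorisation of a follower of $Q_I$ has at most one large term.

Let $E$ solve $Q_I$. Define an $E$-valuation $\gamma$ by giving it the following values on the primes $\pi\notin E$:
\[\gamma(\pi)=g(\pi)\oplus2\ \text{ if $\pi$ is one of the $q_x$},\qquad\gamma(\pi)=g(\pi)\ \text{ otherwise}.\]
Since moves do not increase the spread, induction shows that $\gamma=g$ on every form with no large factor. In particular, $\gamma$ obeys the mex rule at every prime that is not large. There are thus two possibilities for a follower $G$ of $Q_I$. If it has a large factor outside $E$, then $\gamma(G)$ is $g(G)$ or $g(G)\oplus2$. Otherwise, $\gamma$ obeys the mex rule at $G$.

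\smallskip
\emph{Step 1: if $W$ is reached from some $Q_x$ by a short move, then $\gamma(W)\neq0$.}

The weight of $W$ is odd, and so is $g(W)$. If $W$ has a large factor outside $E$, then $\gamma(W)$ is odd too. Otherwise the mex rule holds at $W$, and it suffices to find an option $W'$ with $g(W')=0$ and no large factor.

By proposition \ref{moves}(b), the spine vertices whose items were changed by the move to $W$ lie among three consecutive ones. So for $j=n/2$ or for $j=n/2+4$, each of $v_{j-1}$ and $v_j$ still carries its two spine bars and nothing else. We can delete the bar $v_{j-1}v_j$, which preserves $\tau$, or turn it into a flag, which raises $\tau$ by 1. Both moves are short, so one of them leads to a network $W'$ of nimber 0.

A component of the diagram of $W'$ consists of a path of at most $n/2+3$ spine bars, and of at most $2k+2=n/10$ other items. Its spread is at most
\[\frac{n}{2c}+3+\frac{n}{10}<\frac{n}{c},\]
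because $c\leq2$ and $n\geq40$. So $W'$ has no large factor.

\smallskip
\emph{Step 2: good sets.}

Call $x\subseteq I$ \emph{good} if $\gamma(Q_x)=0\Leftrightarrow g(Q_x)=0$. The set $I$ is good, because $E$ solves $Q_I$. If $q_x\notin E$, then $\gamma(Q_x)=g(Q_x)\oplus2$ with $g(Q_x)\in\{0,2\}$, so $x$ is not good. Hence, for a good set $x$, we have $q_x\in E$ and the mex rule holds at $Q_x$. This has two consequences.
\begin{itemize}
\item If $x$ is good and $|x|$ is even, no option of $Q_x$ has $\gamma=0$. So $x\setminus\{l\}$ is good for \emph{every} $l\in x$.
\item If $x$ is good and $|x|$ is odd, some option of $Q_x$ has $\gamma=0$. By step 1, it is reached by a long move. So $x\setminus\{l\}$ is good for \emph{some} $l\in x$.
\end{itemize}

\smallskip
\emph{Step 3: counting.}

Fix $T\subseteq I$ and start from $x=I$. As long as $x$ meets $T$, remove an element given by the second consequence and then, if $x$ still meets $T$, remove an element of $T$. Each round removes at most two elements, at least one of them in $T$. We end with a good set whose complement $D$ satisfies $T\subseteq D$ and $|D|\leq2|T|$.

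Give $T$ the mass $4^{-|T|}$, so that the total mass is $(5/4)^k$. At most $2^{|D|}$ sets $T$ lead to a given $D$, and each has mass at most $2^{-|D|}$. There are therefore at least $(5/4)^k$ good sets. Their cores are large, belong to $E$, and are different by proposition \ref{distinct}.
\end{proof}

Step 3 is a weighted version of a covering argument of Garg and Schneider \cite[Section 3]{gs}, who obtain the same constant $5/4$ for the memory needed in their mirror game.

\subsection{Consequences for solvers}

Each summand of a follower of the comb has at most one large factor. A solver of the kind described in paragraph \ref{solving}, working on such positions, must therefore develop at least $(5/4)^k$ of them. This is $2^{\Omega(N)}$, where $N$ is the number of cells or of starting spots. Since only large primes are counted, the bound survives if the solver is given an endgame table with the nimbers of all the other primes.

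Apart from the constant in the exponent, nothing stronger is true. A Cram position with $N$ cells has at most $2^N$ followers. A game of Sprouts with $N$ starting spots only produces plane graphs with $O(N)$ vertices and edges. There are $2^{O(N)}$ of these up to homeomorphism, as one sees by joining the components with marked edges and applying Tutte's enumeration \cite{tu}. So in both games the worst case costs $2^{\Theta(N)}$, for the ideal solver as for an exhaustive search with a transposition table.

\section{Starting positions of Cram}

\subsection{Solution trees}

We now return to the algorithms of \cite{lv} themselves. Positions are split into connected components, isolated cells are deleted, and two components may be identified whenever they are isomorphic graphs. Symmetry strategies are not used.

The algorithms work on \emph{couples} $(P,a)$, standing for the sum of $P$ and a Nim-heap of size $a$. When $P$ is connected, the couple is declared losing once all its options have been found winning, and winning once one of them has been found losing. When $P$ has several components, the nimber $b$ of each component $C$ but the last is established by finding $(C,b)$ losing. These nimbers are added to $a$ with the Nim-sum, and the couple formed with the last component is solved.

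A \emph{solution tree} is the record of such a computation, for any order of search. As in \cite{lv}, its size is the number of different losing couples. We call a component \emph{stored} if it is, up to isomorphism, the position of one of these couples, and we call a position \emph{known} if all its components are stored.

\begin{prop}
\label{known}
The starting position, and every option of a known position, is known or has a known option.
\end{prop}

\begin{proof}
If $(P,a)$ has been found losing, then $P$ is known. If it has been found winning and $P$ is not empty, all the components of $P$ but the last one, $C$, are stored, and some couple $(C,a')$ has an option that has been found losing. If this option is a move in the heap, $C$ is stored and $P$ is known. If it is a move in $C$, it gives a known option of $P$.

This applies to the starting couple. It also applies to every option $C'$ of a stored component $C$, because $(C',b)$ must be found winning before $(C,b)$ is found losing. A move in a known position changes only one component, so the result follows.
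\end{proof}

\subsection{Rectangular boards}

We do not know the nimbers of nearly empty boards. But it takes many dominoes to cut a wide board, and until then nothing can be forgotten.

\begin{theo}[Size of solution trees for empty boards]
\label{boards}
Let $n\geq m\geq17$ and $r=\lfloor(m-5)/12\rfloor$. With splitting into connected components and identification up to graph isomorphism, every solution tree for the empty Cram board with $m$ rows and $n$ columns has size at least $\frac18(n/653)^r$.
\end{theo}

\begin{proof}
A \emph{block} is a $2\times2$ square of the board, and a \emph{band} is a pair of consecutive rows or columns. They are \emph{free} if all their cells are free. Two blocks are adjacent if they share two cells, and a \emph{cluster} is a maximal connected set of free blocks.

\smallskip
\emph{Step 1: the main cluster.}

Let $P$ be the board with at most $4r+1$ dominoes on it. A domino meets at most three bands in each direction, and $3(4r+1)<m-1$. So there is a free band in each direction. Two free bands of different directions share a block, so the blocks of all the free bands lie in one cluster $K(P)$. Let $C(P)$ be the component of $P$ that contains it.

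The isomorphism class of $C(P)$ leaves at most 8 possibilities for $K(P)$. To see this, let $\varphi$ be an isomorphism from $C(P)$ to $C(\tilde P)$, for another such position $\tilde P$. The blocks are exactly the 4-cycles, so $\varphi$ maps clusters to clusters. It agrees with an isometry of the grid on one block of $K(P)$, hence on all of them, since an edge lies in at most two blocks. The image of $K(P)$ thus contains a straight line of $n-1$ blocks, which must fill a band. So this image is $K(\tilde P)$. Both clusters touch the four sides of the board, so the isometry is a symmetry of the board.

\smallskip
\emph{Step 2: a random known position.}

For $1\leq i\leq\lfloor n/6\rfloor$, mark column $6i-3$, and call \emph{lanes} the two vertical bands $\{6i-5,6i-4\}$ and $\{6i-2,6i-1\}$ on its sides. A domino meets at most one lane. A \emph{site} is a pair of cells in rows $2j-1$ and $2j$ of a marked column. Form $2r$ disjoint groups of $\lfloor n/(12r)\rfloor$ marked columns. The number of sites in each group is
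\[\Big\lfloor\frac m2\Big\rfloor\Big\lfloor\frac n{12r}\Big\rfloor\geq6r\cdot\frac n{24r}=\frac n4.\]

Choose one site in each group, uniformly and independently. By proposition \ref{known}, we can start from a known position with at most one domino. Go through the chosen sites in order. If both cells of the site are free, put a domino on it, and then add at most one more domino, by a fixed rule, to return to a known position. Otherwise, do nothing.

The final position $P$ is known and has at most $4r+1$ dominoes, and every chosen site has a covered cell. The dominoes put on the sites meet no lane, so at most $2r+1$ lanes are not free. Hence at most $r$ marked columns have lost both their lanes, and at least $r$ chosen sites lie next to a free lane.

\smallskip
\emph{Step 3: counting.}

Let $K=K(P)$, and let $\partial K$ be the set of blocks outside $K$ that are adjacent to a block of $K$. Each of them meets a domino, and a domino meets at most 6 blocks, so $|\partial K|\leq6(4r+1)\leq30r$. A block meets at most two sites. Hence the set $Z(K)$ of sites that meet a block of $\partial K$ has at most $60r$ elements, and it depends only on $K$.

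If a chosen site lies next to a free lane, a covered cell of this site belongs to a block adjacent to a block of the lane. So the site is in $Z(K)$. Thus $Z(K)$ contains at least $r$ chosen sites. For a fixed $K$, the probability of this event is at most
\[\binom{60r}{r}\Big(\frac4n\Big)^r\leq\Big(\frac{240e}{n}\Big)^r\leq\Big(\frac{653}{n}\Big)^r.\]
So $K(P)$ takes at least $(n/653)^r$ values. The components $C(P)$ are all stored, and step 1 completes the proof.
\end{proof}

For square boards the bound is $2^{\Omega(n\log n)}$. For boards of fixed height $m$, if solution trees of size polynomial in $n$ exist, the degree of the polynomial must grow at least linearly with $m$.

\section*{Conclusion}

The theorem of Lemoine and Viennot says that a solver loses nothing by computing nimbers once it has reached a sum. The combs show that winning play can keep it from reaching a useful sum at all. On these positions, no progress in move ordering, in pruning by the mex rule, or in the detection of sums and transpositions can avoid an exponential computation, although proposition \ref{formula} gives every nimber at a glance. A subexponential solver for arbitrary positions of Cram or Sprouts would need deductions of another kind.

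Our bounds are asymptotic, and their constants are too weak to say anything about the sizes that have been computed so far. We also leave open whether the empty $m\times n$ boards of Cram require solution trees of size $2^{\Omega(mn)}$ when both sides are large, and we have no superpolynomial bound for the starting positions of Sprouts.

\begin{thebibliography}{99}

\bibitem{br} P. Beling and M. Rogalski, \emph{On pruning search trees of impartial games}, Artificial Intelligence \textbf{283} (2020), 103262.

\bibitem{ww} E. R. Berlekamp, J. H. Conway and R. K. Guy, \emph{Winning ways for your mathematical plays}, 2nd ed., A K Peters, 2001--2004.

\bibitem{bkt} H. L. Bodlaender, D. Kratsch and S. T. Timmer, \emph{Exact algorithms for Kayles}, Theoretical Computer Science \textbf{562} (2015), 165--176.

\bibitem{bo} \'E. Bonnet, \emph{Arc Kayles is PSPACE-complete}, arXiv:2609.23777, 2026.

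\bibitem{cbs} T. \v{C}\'{\i}\v{z}ek, M. Balko and M. Schmid, \emph{Massively parallel proof-number search for impartial games and beyond}, arXiv:2511.10339, 2025.

\bibitem{da} A. Davies, \emph{On factorisations of Left dead ends}, arXiv:2409.17871, 2024.

\bibitem{gs} S. Garg and J. Schneider, \emph{The space complexity of mirror games}, arXiv:1710.02898, 2017.

\bibitem{hkoy} T. Hanaka, H. Kiya, H. Ono and K. Yoshiwatari, \emph{Winner determination algorithms for graph games with matching structures}, Algorithmica \textbf{86} (2024), 808--824.

\bibitem{lv} J. Lemoine and S. Viennot, \emph{Nimbers are inevitable}, Theoretical Computer Science \textbf{462} (2012), 70--79; arXiv:1011.5841.

\bibitem{mm} R. Milner and F. Moller, \emph{Unique decomposition of processes}, Theoretical Computer Science \textbf{107} (1993), 357--363.

\bibitem{tu} W. T. Tutte, \emph{A census of planar maps}, Canadian Journal of Mathematics \textbf{15} (1963), 249--271.

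\end{thebibliography}

\end{document}
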